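\documentclass[12pt]{article}
\usepackage[textwidth=16cm, textheight=22cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\hmu}{\hat{\mu}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Analytic Hierarchy Process, Max Algebra and Cycle Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the max-algebraic approach to the Analytic Hierarchy Process (AHP), each criterion contributes an error function, and one weight vector has to keep all the errors small. Benek Gursoy, Mason and Sergeev characterised the existence of globally optimal vectors, identified the min-max error with the generalised spectral radius, and showed that some min-max optimal vector is Pareto optimal. We give a short, self-contained proof of all three results from one elementary lemma on walks. It uses no eigenvector theory, critical graphs or compactness. It also shows exactly when Pareto optimal vectors exist for arbitrary nonnegative matrices.
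\end{abstract}

\section{Introduction}
\label{sec:intro}

In Saaty's analytic hierarchy process (AHP)~\cite{Saaty}, $n$ alternatives are compared two at a time under each of $m$ criteria, and the comparisons are condensed into one vector of positive weights. The judgements for a criterion form a \emph{symmetrically reciprocal} matrix (\emph{SR}-matrix), that is, a positive matrix $A$ with $a_{ij}a_{ji}=1$ for all $i,j$. A weight vector $x$ reproduces them exactly when $a_{ij}=x_i/x_j$. Elsner and van~den~Driessche~\cite{ED1,ED2} measured the discrepancy by
\begin{equation}
\label{eq:err}
e_A(x)=\max_{i,j}\,a_{ij}x_j/x_i
\end{equation}
and minimised it by means of max algebra. With several criteria there are several such errors, and they may conflict.

\begin{example}
\label{ex:Saaty}
Saaty~\cite{Saaty} compares four holiday plans under five criteria. The matrices, as given in \cite[Example 1.1]{BMS}, are
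\[
A_1=\begin{bmatrix}1&3&7&9\\1/3&1&6&7\\1/7&1/6&1&3\\1/9&1/7&1/3&1\end{bmatrix},\qquad
A_2=\begin{bmatrix}1&1/5&1/6&1/4\\5&1&2&4\\6&1/2&1&6\\4&1/4&1/6&1\end{bmatrix},
\]
\[
A_3=\begin{bmatrix}1&7&7&1/2\\1/7&1&1&1/7\\1/7&1&1&1/7\\2&7&7&1\end{bmatrix},\
A_4=\begin{bmatrix}1&4&1/4&1/3\\1/4&1&1/2&3\\4&2&1&3\\3&1/3&1/3&1\end{bmatrix},\
A_5=\begin{bmatrix}1&1&7&4\\1&1&6&3\\1/7&1/6&1&1/4\\1/4&1/3&4&1\end{bmatrix}.
\]
The first criterion asks for $x_1/x_4=9$, the third for $x_4/x_3=7$ and the second for $x_3/x_1=6$. These ratios multiply to $1$, so the first three errors have product at least $9\cdot7\cdot6$, whatever $x$ is chosen. Cycles of this kind turn out to be the only obstructions to small errors.
\end{example}

Benek Gursoy, Mason and Sergeev~\cite{BMS} studied the simultaneous minimisation of $e_{A_1},\dots,e_{A_m}$ in three senses. Their main results are as follows.
\begin{itemize}
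\item One vector minimises all the errors exactly when the maximal cycle geometric mean is submultiplicative on the matrices. Commutativity in the max algebra is sufficient for this, and for $3\times3$ \emph{SR}-matrices it is also necessary \cite[Theorems 3.1--3.3, Proposition 3.2]{BMS}.
\item The least possible value of the largest error is the max-algebraic generalised spectral radius \cite[Proposition 4.1]{BMS}.
\item For \emph{SR}-matrices, or more generally irreducible ones, some vector attaining this value is Pareto optimal \cite[Corollary 5.2]{BMS}.
\end{itemize}

Their proofs draw on a variational formula for the max eigenvalue~\cite{Butkovic,BS}, on the reduction of the generalised spectral radius to a single matrix~\cite{BM,Gaubert}, and on the common eigenvector theorem of Katz, Schneider and Sergeev~\cite{KSS}. They also use the theory of critical graphs and visualisation~\cite{SSB} and the compactness of the normalised solution set~\cite{ED2}. Later, Krivulin described the Pareto frontier for two criteria by treating the errors as parameters~\cite{Kr1}. For any number of criteria he obtained min-max and lexicographic solutions, the latter by solving a sequence of constrained tropical optimisation problems~\cite{Kr2}; see also~\cite{Kr3}. That method gives entire solution sets, and relies on earlier solution formulas for the constrained problems.

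Our purpose is to prove the three results directly from the definitions. As in~\cite{Kr1}, we take the error bounds $r_1,\dots,r_m$ as the unknowns. Lemma~\ref{lem:main} says that these bounds can be met exactly when they satisfy finitely many inequalities, one for each cycle. The three results then correspond to three choices of bounds. Taking each bound to be the minimum of its own error gives the global criterion (Section~\ref{sec:global}). Taking all the bounds equal gives the min-max formula (Section~\ref{sec:minmax}). Lowering those equal bounds, once each, gives a Pareto optimal vector (Section~\ref{sec:pareto}). No cited result is used in any proof. At the end we return to Example~\ref{ex:Saaty} and solve it by hand.

\section{Notation and Mathematical Background}
\label{sec:prelim}

All matrices are nonnegative and $n\times n$, and $x>0$ means that every entry of the vector $x$ is positive. The max-algebraic sum $A\oplus B$ is the entrywise maximum, and the product is given by $(A\otimes B)_{ij}=\max_l a_{il}b_{lj}$. Products, powers and commutativity refer to $\otimes$. Thus $e_A(x)\le t$ means $A\otimes x\le tx$. The \emph{maximal cycle geometric mean} of $A$ is
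\[
\mu(A)=\max\bigl\{(a_{i_1i_2}a_{i_2i_3}\cdots a_{i_pi_1})^{1/p} : p\ge1,\ i_1,\dots,i_p\text{ distinct}\bigr\}.
\]
In particular, $\mu(A)\ge a_{ii}$ for every $i$.

Fix a set $\Psi=\{A_1,\dots,A_m\}$ of matrices, not all zero. Write $e_k=e_{A_k}$ and $S=A_1\oplus\dots\oplus A_m$. The \emph{generalised spectral radius}~\cite{Lur} is
\[
\hmu(\Psi)=\limsup_{p\to\infty}\ \max_{k_1,\dots,k_p}\mu(A_{k_1}\otimes\dots\otimes A_{k_p})^{1/p}.
\]

We draw all the matrices in one directed graph on the nodes $1,\dots,n$. Each positive entry $(A_k)_{ij}$ gives an edge from $i$ to $j$, with that entry as its weight and with \emph{colour} $k$. The weight $w$ of a walk is the product of the weights of its edges, and a walk with no edges has weight $1$. The $(i,j)$ entry of $A_{k_1}\otimes\dots\otimes A_{k_p}$ is then the largest weight of a walk from $i$ to $j$ with successive colours $k_1,\dots,k_p$, or $0$ if there is none. A \emph{cycle} is a nonempty closed walk with no repeated node apart from its two ends. There are finitely many cycles.

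The ratios $x_j/x_i$ in \eqref{eq:err} telescope along a walk. Hence, for every $x>0$ and every cycle $\Gamma$ with colours $k_1,\dots,k_p$,
\begin{equation}
\label{eq:tel}
w(\Gamma)\le e_{k_1}(x)\cdots e_{k_p}(x).
\end{equation}
For the same reason, any matrices $A$ and $B$ satisfy
\begin{equation}
\label{eq:sub}
\mu(A)\le e_A(x),\qquad e_{A\otimes B}(x)\le e_A(x)\,e_B(x).
\end{equation}
The following lemma contains the converse of \eqref{eq:tel}.

\begin{lemma}
\label{lem:main}
For $r_1,\dots,r_m>0$, the following are equivalent.
\begin{itemize}
\item[(a)] Some $x>0$ satisfies $e_k(x)\le r_k$ for all $k$.
\item[(b)] $\mu(A_{k_1}\otimes\dots\otimes A_{k_p})\le r_{k_1}\cdots r_{k_p}$ for all $p\ge1$ and all $k_1,\dots,k_p$.
\item[(c)] $\mu\bigl(\bigoplus_k A_k/r_k\bigr)\le1$; that is, every cycle $\Gamma$, with colours $k_1,\dots,k_p$, satisfies
\begin{equation}
\label{eq:cyc}
w(\Gamma)\le r_{k_1}\cdots r_{k_p}.
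\end{equation}
\item[(d)] The set of all products of the matrices $A_k/r_k$ is bounded.
\end{itemize}
\end{lemma}
\begin{proof}
Replacing $A_k$ by $A_k/r_k$, we may assume that every $r_k$ is $1$.

(a)$\Rightarrow$(b): By \eqref{eq:sub}, every product $Q$ satisfies $\mu(Q)\le e_Q(x)\le1$.

(b)$\Rightarrow$(c): The weight $w(\Gamma)$ is at most a diagonal entry of $Q=A_{k_1}\otimes\dots\otimes A_{k_p}$, and that entry is at most $\mu(Q)\le1$.

(c)$\Rightarrow$(d): A walk that repeats a node contains a cycle, and cutting the cycle out does not lower its weight. So the weights of all walks are bounded by those of the finitely many walks with no repeated node.

(d)$\Rightarrow$(a): Let $x_i$ be the supremum of the weights of the walks starting at $i$, including the empty walk. Then $1\le x_i<\infty$. Putting an edge from $i$ to $j$ in front of the walks starting at $j$ shows that $(A_k)_{ij}x_j\le x_i$ for all $i,j,k$.
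\end{proof}

The ideas in this lemma are classical. Cutting out cycles and taking heaviest walks is the Kleene star construction~\cite{Butkovic}, and (a)$\Leftrightarrow$(c) is known from diagonal scaling~\cite{BS,HS}. The use of bounded products goes back to Rota and Strang~\cite{RS}; for max-algebraic versions, including (b)$\Rightarrow$(d), see \cite{Lur} and \cite[Lemmas 4.1 and 4.2]{GMW}. Condition (b) with $r_k=\mu(A_k)$ comes from~\cite{BMS}.

\section{Globally Optimal Solutions}
\label{sec:global}

A vector $x>0$ is \emph{globally optimal} if it minimises every $e_k$. In this section we assume that $\mu(A_k)>0$ for all $k$, as holds for \emph{SR}-matrices. This is needed, here as in~\cite{BMS}, to define
\[
\hat A_k=A_k/\mu(A_k),\qquad \hat S=\hat A_1\oplus\dots\oplus\hat A_m.
\]

\subsection{Common Subeigenvectors of Nonnegative Matrices}

The single matrix $A_k$, with the bound $\mu(A_k)$, satisfies condition (c) of Lemma~\ref{lem:main}. By (d), the powers of $\hat A_k$ are bounded. By (a) and \eqref{eq:sub}, the minimum of $e_k$ is $\mu(A_k)$. The globally optimal vectors are therefore the \emph{common subeigenvectors} in (ii) below.

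\begin{theorem}[cf. \cite{BMS}, Theorem 3.1]
\label{thm:global}
The following are equivalent.
\begin{itemize}
\item[(i)] $\mu(\hat S)=1$.
\item[(ii)] Some $x>0$ satisfies $A_k\otimes x\le\mu(A_k)x$ for all $k$.
\item[(iii)] $\mu(A_{k_1}\otimes\dots\otimes A_{k_p})\le\mu(A_{k_1})\cdots\mu(A_{k_p})$ for all $p\ge1$ and all $k_1,\dots,k_p$.
\end{itemize}
All three hold if the matrices commute pairwise.
\end{theorem}
\begin{proof}
Since $\mu(\hat S)\ge\mu(\hat A_1)=1$, these are conditions (c), (a) and (b) of Lemma~\ref{lem:main} with $r_k=\mu(A_k)$.

Let $M\ge1$ bound the entries of all powers of each $\hat A_k$. If the matrices commute, every product of the $\hat A_k$ can be written as $\hat A_1^{p_1}\otimes\dots\otimes\hat A_m^{p_m}$. Its entries are at most $M^m$, so (d) holds.
\end{proof}

That commutativity implies (iii) was first proved with eigenvectors in \cite[Corollary 3.7]{KSS}.

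\subsection{\emph{SR}-matrices and Commutativity}

For three alternatives the last assertion has a converse. As in~\cite{BMS}, we scale by a common subeigenvector. This puts all the matrices at once into the familiar circulant form of a $3\times3$ \emph{SR}-matrix, so no products need to be computed.

\begin{theorem}[cf. \cite{BMS}, Theorems 3.2 and 3.3]
\label{thm:three}
For $3\times3$ SR-matrices, the conditions of Theorem~\ref{thm:global} hold if and only if the matrices commute pairwise.
\end{theorem}
\begin{proof}
Only the necessity of commutativity remains. Take $x$ as in (ii) and put $X=\diag(x)$. For $A\in\Psi$, let $B=X^{-1}AX$ and $t=(a_{12}a_{23}a_{31})^{1/3}$. The cycle means of $A$ are $1$, $t$ and $1/t$, so $B$ is an \emph{SR}-matrix with entries at most $\mu(A)=\max(t,1/t)$.

If $t\ge1$, then $b_{12},b_{23},b_{31}$ are at most $t$ and have product $t^3$, so they all equal $t$. If $t<1$, then $b_{21},b_{32},b_{13}$ all equal $1/t$ for the same reason. In both cases reciprocity gives
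\[
B=I\oplus tP\oplus t^{-1}P^2,\qquad\text{where } P=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix}.
\]
Max-algebraic polynomials in $P$ commute. Hence the matrices $X^{-1}A_kX$ commute, and so do the $A_k$.
\end{proof}

The converse fails for four alternatives \cite[Example 3.1]{BMS}.

\section{Min-max Optimality and the Generalised Spectral Radius}
\label{sec:minmax}

We now return to arbitrary $\Psi$. A vector $x>0$ is \emph{min-max optimal} if it minimises $\max_k e_k(x)$. Here we apply the lemma with equal bounds.

\begin{theorem}[cf. \cite{BMS}, Proposition 4.1]
\label{thm:minmax}
We have
\[
\inf_{x>0}\ \max_k e_k(x)=\hmu(\Psi)=\mu(S),
\]
and the infimum is attained if $\hmu(\Psi)>0$. In particular, $x>0$ is min-max optimal if and only if $e_k(x)\le\hmu(\Psi)$ for all $k$.
\end{theorem}
\begin{proof}
Let $\Gamma$ be a cycle of length $p$. Going round it $q$ times gives a product of $pq$ matrices with a diagonal entry at least $w(\Gamma)^q$. As $q$ is arbitrary, $w(\Gamma)^{1/p}\le\hmu(\Psi)$. This and \eqref{eq:sub} give
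\[
\mu(S)\le\hmu(\Psi)\le\max_k e_k(x)\qquad\text{for all }x>0.
\]
Conversely, for any positive $t\ge\mu(S)$, the bounds $r_1=\dots=r_m=t$ satisfy condition (c) of Lemma~\ref{lem:main}. So some $x>0$ has $\max_k e_k(x)\le t$.
\end{proof}

The identity $\hmu(\Psi)=\mu(S)$, obtained along the way, is due to Gaubert~\cite{Gaubert}; see also~\cite{BM}. If $\hmu(\Psi)=0$, the infimum is not attained, since a nonzero matrix always has positive error. The minimum in \cite[Proposition 4.1]{BMS} must be read as an infimum in that case.

\section{Pareto Optimality and the AHP}
\label{sec:pareto}

A min-max optimal vector may leave room to improve one criterion at no cost to the others. The usual way to exclude this is the following.

\begin{definition}
A vector $x>0$ is \emph{Pareto optimal} if every $y>0$ with $e_k(y)\le e_k(x)$ for all $k$ has $e_k(y)=e_k(x)$ for all $k$.
\end{definition}

The hypothesis of the next theorem holds whenever every $\mu(A_k)$ is positive. It therefore covers \emph{SR}-matrices and nonzero irreducible matrices.

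\begin{theorem}[cf. \cite{BMS}, Corollary 5.2]
\label{thm:pareto}
Suppose that every colour occurs on some cycle. Then there is a vector $x>0$ with $x_1=1$ that is both min-max optimal and Pareto optimal.
\end{theorem}
\begin{proof}
Start with $r_1=\dots=r_m=\mu(S)$. These bounds are positive and satisfy the finitely many inequalities \eqref{eq:cyc}. Call a cycle \emph{tight} if its inequality is an equality. For $k=1,\dots,m$ in turn, if no tight cycle uses the colour $k$, lower $r_k$ until one does. This happens at a positive value, because some cycle uses $k$ and cycle weights are positive. All the inequalities remain true, and tight cycles remain tight. At the end, every colour occurs on a tight cycle.

Lemma~\ref{lem:main} now gives $x>0$ with $e_k(x)\le r_k\le\mu(S)$ for all $k$. It is min-max optimal by Theorem~\ref{thm:minmax}, and we may divide it by $x_1$. Suppose that $e_k(y)\le e_k(x)$ for all $k$. For a tight cycle $\Gamma$ with colours $k_1,\dots,k_p$, inequality \eqref{eq:tel} gives
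\[
0<w(\Gamma)\le e_{k_1}(y)\cdots e_{k_p}(y)\le e_{k_1}(x)\cdots e_{k_p}(x)\le r_{k_1}\cdots r_{k_p}=w(\Gamma).
\]
Thus $e_k(y)=e_k(x)$ for each colour $k$ on $\Gamma$, and hence for all $k$.
\end{proof}

Treating the objectives in turn is the standard lexicographic idea, used for this problem in~\cite{Kr2}. Here each step changes a single number, and a weight vector is needed only after the last step.

\begin{remark}
Zero matrices do not affect Pareto optimality. Once they are discarded, the hypothesis of Theorem~\ref{thm:pareto} is necessary for any Pareto optimal vector to exist. Indeed, let $d_i$ be the number of nodes reachable from $i$, including $i$. An edge from $i$ to $j$ has $d_j\le d_i$, with strict inequality if it lies on no cycle. Replacing each $x_i$ by $2^{d_i}x_i$ therefore increases no error, and it at least halves $e_k$ if the colour $k$ occurs on no cycle.
\end{remark}

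Tight cycles also allow optimality to be checked by hand.

\begin{example}[Example \ref{ex:Saaty} Revisited]
With colours written above the edges, three of the inequalities \eqref{eq:cyc} are
\begin{align*}
1\xrightarrow{1}4\xrightarrow{3}3\xrightarrow{2}1&:\qquad 378\le r_1r_2r_3,\\
1\xrightarrow{1}4\xrightarrow{3}3\xrightarrow{4}1&:\qquad 252\le r_1r_3r_4,\\
1\xrightarrow{1}4\xrightarrow{3}2\xrightarrow{5}3\xrightarrow{2}1&:\qquad 2268\le r_1r_2r_3r_5.
\end{align*}
Let $\lambda=378^{1/3}\approx7.230$. Substitution shows that
\[
x=(1,\ 6/\lambda,\ 6/\lambda,\ \lambda/9)\approx(1,\ 0.830,\ 0.830,\ 0.803)
\]
has errors $(\lambda,\lambda,\lambda,2\lambda/3,6)$. By the first inequality, $x$ is min-max optimal and $\hmu(\Psi)=\lambda$. With these errors as bounds, the three cycles are tight. Together they use every colour, so $x$ is Pareto optimal.

The same inequalities show that every min-max optimal $y$ has $e_k(y)\ge e_k(x)$ for all $k$. If $y$ is also Pareto optimal, it has the same errors as $x$. Equality in \eqref{eq:tel} on the third cycle then fixes all the ratios $y_i/y_j$, so $y$ is a multiple of $x$. The only ranking that is optimal in both senses is therefore $1>2=3>4$. In particular, the two strict rankings found numerically in \cite[Example 5.2]{BMS} do not come from vectors that are exactly optimal in both senses.
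\end{example}

\section{Conclusions}

The main results of Benek Gursoy, Mason and Sergeev~\cite{BMS} follow from Lemma~\ref{lem:main} by three choices of the error bounds. The common eigenvector theorem is replaced by reordering a product (Theorem~\ref{thm:global}), and the analysis of critical and anticritical edges by the circulant form (Theorem~\ref{thm:three}). The two spectral formulas quoted in~\cite{BMS} are proved together with the min-max result (Theorem~\ref{thm:minmax}). Compactness and the minimisation of a weighted sum are replaced by lowering $m$ numbers (Theorem~\ref{thm:pareto}), which also removes the need for irreducibility.

\end{document}
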